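# The Number of Criteria Needed to Reproduce an Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far the number of criteria of a multicriteria linear optimization problem can be reduced when auxiliary variables are allowed. Fix $k\ge -1$. We show that every such problem with rational data and a nonempty bounded feasible set can be turned, in polynomial time, into one with $2k+4$ criteria whose efficient set projects onto the original one with $k$-connected fibers. We also show that for some problems $2k+3$ criteria are not enough, whatever the size. In particular, four criteria, but in general not three, reproduce the connected components of all superlevel sets of all linear functions on the efficient set.

**Key words:** Global optimization, multicriteria optimization, efficient set, local optimum, extended formulation, network flow.

## 1 Introduction

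A linear function can have many local maxima on the efficient set of a multicriteria linear program. It is natural to expect this difficulty to be governed by the number of criteria. With two criteria the efficient set is a chain of faces, whereas with many criteria it has no such order. Kuno [9] proved that linear optimization over the efficient set is $\mathcal{NP}$-hard, using a number of criteria that grows with the instance, and predicted that two would do. Behind this prediction lies a question that hardness results do not answer: which features of an efficient set really need many criteria?

In this paper, we answer this question for topological features, assuming rational data and a bounded feasible set. We allow auxiliary variables and require the new efficient set to project onto the old one. The following thresholds emerge.

- Two criteria reproduce the efficient set, and hence the optimal solutions for every objective.
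- Four criteria also reproduce the connected components of the superlevel sets of every linear objective. They therefore reproduce its peaks, their values, and the levels at which they merge. Three criteria do not always suffice.
- For each fixed $k$, $2k+4$ criteria reproduce the homotopy groups of these sets up to dimension $k$, and $2k+3$ do not always suffice.

In each case a single problem, constructed in polynomial time, serves all objectives at once. It is a network flow problem if the original one is. The lower bounds place no restriction on size.

Section 2 collects the tools, and Section 3 states the main theorem and compares it with earlier work. The lower bound is proved in Section 4, and the construction occupies Sections 5 to 7. Section 8 lists some open questions.

## 2 Multicriteria linear optimization

Consider the problem

$$
\left|\begin{array}{ll}\text{“maximize”}& Cx\\ \text{subject to}& x\in F=\{x\in\mathbb R^n\mid Ax\le b\},\end{array}\right. \tag{1}
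$$

where $A\in\mathbb R^{m\times n}$ has rows $a^i$, $C\in\mathbb R^{p\times n}$, and $F$ is nonempty and bounded. A point $x\in F$ is *efficient* if no $y\in F$ satisfies $Cy\ge Cx$ and $Cy\ne Cx$. We write $E$ for the set of efficient points, $e$ for the all-ones vector, and $F(\lambda)$ for the face of $F$ on which $\lambda^{\mathsf T}Cx$ is maximal.

**Theorem 2.1** (Isermann [6]). *$E$ is the union of the faces $F(\lambda)$ with $\lambda>0$.*

A space is *$k$-connected* if it is nonempty and every continuous map into it from a sphere of dimension $0,\dots,k$ extends to the ball. Thus $(-1)$-connected means nonempty, and $0$-connected means path connected. We use two classical results.

**Theorem 2.2** (Smale [15]). *Let $X\to Y$ be a piecewise linear surjection between finite unions of polytopes, all of whose fibers are $k$-connected. If $k\ge0$, it induces a bijection of components and isomorphisms of homotopy groups up to dimension $k$. Hence, for any $k\ge-1$, $X$ is $k$-connected if and only if $Y$ is.*

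**Theorem 2.3** (nerve theorem [1, Theorem 10.6]). *Let a finite polyhedral complex be covered by subcomplexes, such that every nonempty intersection of one or more of them is $k$-connected. Then the complex is $k$-connected if and only if the nerve of the cover is.*

Here the nerve is the simplicial complex of subfamilies with nonempty intersection. The next lemma transfers topology between solutions and weights.

**Lemma 2.4.** *Let $T\subset\{\lambda>0\mid e^{\mathsf T}\lambda=1\}$ be a polytope so large that every face $F(\lambda)$, $\lambda>0$, arises from some weight in $T$. For an affine subspace $P$, put*
$$T(P)=\{\lambda\in T\mid F(\lambda)\cap P\neq\emptyset\}.$$
*Then $E\cap P$ is $k$-connected if and only if $T(P)$ is.*

*Proof.* The set $\{(\lambda,x)\mid \lambda\in T,\ x\in F(\lambda)\cap P\}$ is the union, over the faces $H$ of $F$, of the polytopes $\{\lambda\in T\mid H\subset F(\lambda)\}\times(H\cap P)$. It projects onto both $E\cap P$ and $T(P)$ with convex fibers. Apply Theorem 2.2 twice. □

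## 3 Target problem and main theorem

Our interest is in the problem

$$
\left|\begin{array}{ll}\text{maximize}& dx\\ \text{subject to}& x\in E.\end{array}\right. \tag{2}
$$

Its multiextremal structure is recorded by the superlevel sets $E(d,\alpha)=\{x\in E\mid dx\ge\alpha\}$. A *peak* is a connected component of some $E(d,\alpha)$ on which $dx=\alpha$ throughout. If $d$ takes distinct values at the vertices of $F$, the peaks are exactly the locally optimal solutions of (2).

**Definition 3.1.** A *lift* of (1) is a problem of the same form in variables $(x,y)$ whose efficient set $E'$ projects onto $E$. It is *$k$-faithful* if the fiber $\{y\mid (x,y)\in E'\}$ is $k$-connected for every $x\in E$.

**Theorem 3.2.** *Fix an integer $k\ge-1$.*

*(a) For every problem (1) with rational data, a $k$-faithful lift with $2k+4$ criteria can be constructed in polynomial time. If $F$ is given as the set of feasible flows of a network, the lift can be taken to be a network flow problem.*

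*(b) There is a problem (1) with rational data that has no $k$-faithful lift with at most $2k+3$ criteria. More strongly, for each of its lifts with at most $2k+3$ criteria, some linear function $dx$ has a contractible set of maximizers over $E$, while its set of maximizers over $E'$ is not $k$-connected.*

The number $p$ of original criteria is part of the input in (a).

**Corollary 3.3.** *Let $k\ge0$ and take the lift in (a). For all $d$ and $\alpha$, the projection $E'(d,\alpha)\to E(d,\alpha)$ induces a bijection of components and isomorphisms of homotopy groups up to dimension $k$. In particular, with four criteria, the peaks of every linear objective correspond bijectively and have the same values.*

*Proof.* The set $E'(d,\alpha)$ is the full preimage of $E(d,\alpha)$ in $E'$, so Theorem 2.2 applies. □

The objective is constant on each fiber. This is why we count peaks; individual locally optimal points need not be preserved.

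Earlier exact reductions of the number of criteria delete nonessential criteria [12] or exploit linear dependence among them [11]. The reformulations of bilevel programming [5] and of polyhedral projection [10] as multicriteria problems use a number of criteria that grows with the dimension. The case $k=-1$ of (a), together with [9], confirms Kuno's prediction. That hardness statement can already be read off from Disser and Skutella [3], who showed that it is $\mathcal{NP}$-hard to decide whether a parametric minimum cost flow ever uses a given arc. Sugishita and Carvalho [16] proved a related result for bilevel programs with one leader variable. These hardness reductions encode a decision problem, and do not address the topology of a given efficient set.

The threshold has a precedent in topology. Keldysh [7] mapped the three-dimensional cube onto cubes of higher dimension with connected fibers, and Chernavskii obtained $k$-connected fibers (in the sense of shape) from dimension $2k+3$; see Ferry [4]. Such maps cannot be piecewise linear, and Section 6 gives a finite, efficiently computable substitute. Section 5 adapts familiar devices: counting by folding [3, 17], extracting digits with a weighted linear program [16], and simulating Boolean circuits by maxima and minima on shifted grids [8].

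## 4 Necessity of $2k+4$ criteria

We use the van Kampen–Flores theorem [13, Theorem 5.1.1]. Let $K$ be the $(k+1)$-skeleton of the simplex with vertices $1,\dots,2k+5$. The theorem says that under any continuous map $K\to\mathbb R^{2k+2}$, the images of some two disjoint faces intersect. For $k=-1$ this is trivial.

*Proof of Theorem 3.2(b).* Take variables $x_S,u_S$ for each $S\subset\{1,\dots,2k+5\}$, and consider the following variant of the gadget in [9]:

$$
\left|\begin{array}{ll}\text{“maximize”}& (x,\,-x,\,e^{\mathsf T}u)\\ \text{subject to}& 0\le u\le e-x,\quad u\le e+x.\end{array}\right. \tag{3}
$$

Its efficient set is given by $|x_S|\le1$ and $u_S=1-|x_S|$ for all $S$. For each nonempty face $\rho$ of $K$, let $P_\rho$ be the affine subspace defined by
$$x_S=1\ \text{ if } S\supset\rho,\qquad x_S=-1\ \text{ if } S\cap\rho=\emptyset .$$
Then $E\cap P_\rho$ is homeomorphic to a cube, and it is the set of maximizers over $E$ of
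$$\sum_{S\supset\rho}x_S-\sum_{S\cap\rho=\emptyset}x_S.$$
Note that $P_{\rho'}\subset P_\rho$ whenever $\rho'\subset\rho$.

Take a lift with at most $2k+3$ criteria, regard each $P_\rho$ as a subspace of the lifted space, and suppose that every $E'\cap P_\rho$ is $k$-connected. Lemma 2.4, applied to the lift, shows that every $T(P_\rho)$ is $k$-connected. By induction on skeleta, we can therefore build a continuous map $K\to T$ that sends each face $\rho$ into $T(P_\rho)$.

Since $\dim T\le2k+2$, some weight lies in $T(P_\rho)\cap T(P_{\rho'})$ with $\rho$ and $\rho'$ disjoint. The optimal face of the lift for this weight projects onto a convex subset of $E$. For $S=\rho$, this subset contains points with $(x_S,u_S)=(1,0)$ and $(x_S,u_S)=(-1,0)$. Their midpoint is not in $E$, a contradiction.

Hence some $E'\cap P_\rho$ is not $k$-connected. By Theorem 2.2, the lift is not $k$-faithful. □

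## 5 From labeled grids to lifts

A *grid* is a box with integer corners, divided into unit cubes. Its *cells* are these closed cubes and their nonempty faces. We write $\langle\tau\rangle$ for the smallest cell containing a point $\tau$.

A *labeling* of the grid $[0,N]^q$ assigns to each cell $\gamma$ a nonempty face $G(\gamma)$ of $F$, so that $G(\gamma)\subset G(\gamma')$ whenever $\gamma'\subset\gamma$. Let $I(\gamma)$ index the inequalities of $F$ that are tight on $G(\gamma)$. For $x\in F$, define the subcomplex
$$Q_x=\{\tau\in[0,N]^q\mid x\in G(\langle\tau\rangle)\}.$$
In this section $q$ is fixed. The input consists of rational $A$ and $b$, the number $N$ in binary, and a Boolean circuit that computes $I(\gamma)$ from the center of $\gamma$.

Let $\Delta=\{t=(t_0,\dots,t_q)>0\mid e^{\mathsf T}t=1\}$. For $j=1,\dots,q$, put
$$\hat\tau_j(t)=(qN+q+1)t_j-1,\qquad \tau_j(t)=\min\{N,\max\{0,\hat\tau_j(t)\}\}.$$
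The map $\hat\tau$ is an affine bijection from $\Delta$ onto an open simplex containing the grid.

A *min–max circuit* is a list of functions $\pi_1,\dots,\pi_s$ on $\Delta$, called gates. Each $\pi_v$ is the maximum or the minimum of two terms of the form $\pi_u+\ell$, where $0\le u<v$, $\pi_0=0$, and $\ell$ is a rational linear function of $t$. Constants are linear functions on $\Delta$.

**Lemma 5.1.** *For each $i$, we can construct in polynomial time a min–max circuit whose last gate $z_i(t)$ is nonnegative, and is positive exactly when $i\in I(\langle\tau(t)\rangle)$.*

*Proof.* By doubling the gates, we compute the negative of every gate along with it. Absolute values are then available. So are Boolean operations, with positive values meaning true and negative values false: AND is the minimum, OR is the maximum, and NOT is the change of sign.

Let $r$ be the least integer with $2^r>N$. For a coordinate $j$ and an offset $o_j\in\{0,\frac12,1,\frac32\}$, compute
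$$\xi_0=\tau_j-o_j-(2^r-1),\qquad \xi_{l+1}=|\xi_l|-2^{r-l-1}\quad(0\le l<r).$$
Each step folds a symmetric set of points, spaced 2 apart, onto its right half and recenters it. Hence $|\xi_r|$ is the distance from $\tau_j$ to $\{o_j,o_j+2,\dots,o_j+2(2^r-1)\}$. When this distance is less than 1, the numbers $\xi_0,\dots,\xi_{r-1}$ are nonzero and have the same signs as at the nearest point of that set. The point is recovered from these signs by running the recursion backwards from $0$.

For each offset vector $o$, let $\alpha_o$ be the minimum over $j$ of $1-|\xi_r|$ if $o_j$ is an integer, and of $\frac12-|\xi_r|$ otherwise. Then $\alpha_o>0$ exactly when $\langle\tau\rangle$ has a face $\gamma_o$, possibly itself, whose center is congruent to $o$ modulo 2. In that case the signs above determine $\gamma_o$. Simulating the Boolean circuit gives a gate $\beta_o$ that is then positive if and only if $i\in I(\gamma_o)$. Put
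$$z_i=\max\bigl\{0,\ \max_o\min\{\alpha_o,\beta_o\}\bigr\}.$$
This is positive exactly when $i\in I(\gamma')$ for some face $\gamma'$ of $\langle\tau\rangle$. By the definition of a labeling, that is equivalent to $i\in I(\langle\tau\rangle)$. There are only $4^q$ offset vectors. □

**Proposition 5.2.** *We can construct in polynomial time a problem with $q+1$ criteria, in variables $(x,y)$ with $x\in F$, which has a nonempty bounded feasible set and the following property. For every $x\in F$ and $k\ge-1$, the set of efficient points over $x$ is $k$-connected if and only if $Q_x$ is. Network flow problems yield network flow problems.*

*Proof.* Take a separate circuit for each $i$. Number all gates $1,\dots,s$ consistently with their order, and let gate $v_i$ be $z_i$. Put $\sigma_v=1$ for a maximum and $\sigma_v=-1$ for a minimum. For each term $\pi_u+\ell$ of gate $v$, write the inequality
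$$\sigma_v(\pi_v-\pi_u)\ge\sigma_v\ell(t)$$
in unknowns $\pi\in\mathbb R^s$, with $\pi_0=0$. Denote this system by $D\pi\ge\sum_jt_jf^j$. The vector $\pi(t)$ of true gate values satisfies it.

Let $R$ be a positive integer with $|a^ix|\le R$ on $F$ for all $i$, and put $g_v=\sigma_vR\,3^{s-v}$. Take any solution $\pi$, and let $\varepsilon=\pi-\pi(t)$ and $\varepsilon_0=0$. If $\pi_u+\ell$ is a term attaining the value $\pi_v(t)$, then $\sigma_v\varepsilon_v\ge-|\varepsilon_u|$. This implies $\sigma_v\varepsilon_v\ge|\varepsilon_v|-2|\varepsilon_u|$. Summing over the gates gives

$$
g^{\mathsf T}\varepsilon\ \ge\ R\sum_{u=1}^s\Bigl(3^{s-u}-2\sum_{v>u}3^{s-v}\Bigr)|\varepsilon_u|\ =\ R\|\varepsilon\|_1. \tag{4}
$$

Consequently, for every $x\in F$, the vector $\pi(t)$ minimizes $g^{\mathsf T}\pi+\sum_i(a^ix)\pi_{v_i}$ over the system.

With $e_v$ denoting a unit vector, the required problem is

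$$
\left|\begin{array}{ll}\text{“maximize”}& \bigl((f^0)^{\mathsf T}y,\dots,(f^q)^{\mathsf T}y\bigr)\\ \text{subject to}& D^{\mathsf T}y=g+\sum_i(a^ix)e_{v_i},\quad y\ge0,\quad x\in F.\end{array}\right. \tag{5}
$$

Fix $x\in F$ and a weight $t\in\Delta$. By linear programming duality, a feasible $y$ exists, and the maximum over $y$ of the weighted sum of criteria equals
$$g^{\mathsf T}\pi(t)+\sum_iz_i(t)\,a^ix.$$
By Lemma 5.1, this is maximal over $F$ exactly on the nonempty face $G(\langle\tau(t)\rangle)$. Thus the optimal face of (5) for $t$ projects onto $G(\langle\tau(t)\rangle)$.

A vector $\pi^\circ$ with $D\pi^\circ>0$ can be chosen gate by gate. Multiplying the equations of (5) by it shows that the feasible set is bounded.

Now apply Lemma 2.4 to (5), with $T\supset\hat\tau^{-1}([0,N]^q)$ and with $P$ the subspace on which $x$ is fixed. We get $T(P)=\{t\in T\mid\tau(t)\in Q_x\}$. Moving $\hat\tau(t)$ straight to $\tau(t)$ is a deformation retraction of this set onto a copy of $Q_x$. This proves the stated property.

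Finally, let $F$ be a flow polytope. The conservation equations need no circuits, since their terms $a^ix$ are constant on $F$. Every other $a^ix$ is plus or minus the flow on one arc. The block of $D^{\mathsf T}$ for circuit $i$ is a node–arc incidence matrix with the row of a root node $0$ deleted. Its equations describe a network with fixed demands summing to zero, through which $a^ix$ additional units pass from the root to $v_i$. Insert this network in series with the corresponding arc, in the direction given by the sign, and give the new arcs redundant capacities. The result is (5), up to duplicated variables. □

## 6 Raising the dimension of a grid

From now on, $q=2k+3$. Call a continuous map $\Phi$ between grids *regular* if it has the following two properties.

- (R1) The preimage of each cell is a $k$-connected subcomplex.
- (R2) Each cell is mapped into a cell of no larger dimension.

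**Lemma 6.1.** *Under a regular map, the preimage of a $k$-connected subcomplex is $k$-connected. Coordinate projections are regular, and regularity is preserved by composition and by products with identity maps.*

*Proof.* Cover the subcomplex by its cells, and cover its preimage by their preimages. A nonempty intersection of cells is a cell. Hence the two covers have the same nerve, and Theorem 2.3 applies to both. This proves the first assertion and (R1) for compositions. The rest is immediate. □

**Lemma 6.2.** *For positive integers $N$ and $L$, let $N'=(N+1)(L+3)-1$. There is a regular map $[0,N']^q\to[0,N]^q\times[0,L]$ that can be evaluated in polynomial time.*

*Proof.* Let $(\kappa,h):[0,N']\to[0,N]\times[-1,L+1]$ be the path of unit speed that goes up column $0$, steps across to column $1$, goes down it, steps across again, and so on. Let $\psi(\tau)$ be the median of $h(\tau_1),\dots,h(\tau_q)$, and put
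$$\Phi(\tau)=\bigl(\kappa(\tau_1),\dots,\kappa(\tau_q),\ \min\{L,\max\{0,\psi(\tau)\}\}\bigr).$$
On each unit interval exactly one of $\kappa$ and $h$ varies. On a cell, $\psi$ stays between two consecutive integers, and it is a constant integer if no $h(\tau_j)$ varies. This gives (R2).

The preimage of a cell has the form $Y=\{\tau\in B\mid\psi(\tau)\in J\}$. Each factor of the box $B$ consists of one column of the path, or of two columns and the step between them. The interval $J\subset[-1,L+1]$ has integer ends and meets $[0,L]$. The condition $\psi\in J$ says that at least $k+2$ heights are at most $\max J$, and at least $k+2$ are at least $\min J$. So $Y$ is a subcomplex.

Collapse the step in each factor of $B$ to a point. Since $h$ is constant on the steps, the induced map on $Y$ has boxes as fibers. By Theorem 2.2, we may assume that this collapse has been made.

Let $Z$ be the set of $\tau\in B$ with $\psi(\tau)\in\{-1,L+1\}\setminus J$. At a point of $Z$, at least $k+2$ coordinates lie at ends of columns. Thus $Z$ is a closed polyhedral set of dimension at most $k+1$. Since $2(k+1)<q$, a ball of dimension at most $k+1$ in general position misses $Z$. Hence $B\setminus Z$ is $k$-connected.

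It remains to retract $B\setminus Z$ onto $Y$. Fix the points of $Y$. At any other point, both $\psi(\tau)$ and the point $\psi'$ of $J$ nearest to it lie strictly between $-1$ and $L+1$. Take the increasing homeomorphism of $[-1,L+1]$ that sends $\psi(\tau)$ to $\psi'$ and is affine on either side of $\psi(\tau)$. Apply it to the height of every coordinate, within that coordinate's column. The new median is $\psi'$.

This map is continuous, because the ends of the columns stay fixed and the homeomorphism tends to the identity as $\psi(\tau)$ approaches $J$. A retract of a $k$-connected space is $k$-connected, so (R1) holds. □

**Proposition 6.3.** *For any grid $Q$, of any dimension and with corners given in binary, there is a regular map $\Phi:[0,N]^q\to Q$ such that $N$ and the values of $\Phi$ at rational points are computable in polynomial time.*

*Proof.* Translate $Q$ to $\prod_i[0,L_i]$. Put $N_0=1$ and $N_i+1=(N_{i-1}+1)(L_i+3)$. Compose the maps $[0,N_i]^q\to[0,N_{i-1}]^q\times[0,L_i]$ of Lemma 6.2, acting as the identity on coordinates already produced. Then project away $[0,1]^q$. Lemma 6.1 gives regularity. □

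## 7 Labeling the grid with efficient faces

The weights for which a given point is optimal form a convex set. We would like to pull these sets back by Proposition 6.3, but they are not subcomplexes of a grid. Rounding damages their topology: the integer points of a thin wedge need not be connected by unit steps. We first enlarge the sets without changing their intersection pattern, and then repair the rounding with additional coordinates.

Assume that the data are rational. Define the slack and the regret of $x\in F$ by
$$s_i(x)=b_i-a^ix,\qquad r_x(\lambda)=\max_{x'\in F}\lambda^{\mathsf T}C(x'-x).$$
The regret is nonnegative, affine in $x$, and positively homogeneous in $\lambda$.

Call a subset of $\mathbb Z^p$ *tame* if it is defined by inequalities of the forms $\pm\lambda_j\le\beta$ and $\lambda^{\mathsf T}C(v'-v)\le\beta$. Here $v,v'$ are vertices of $F$, and the right-hand sides are arbitrary real numbers.

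**Lemma 7.1.** *We can compute in polynomial time an integer $\Gamma\ge\max\{3,2m,2^q\}$ with the following properties.*

*(i) Every nonzero slack of a vertex lies in $[1/\Gamma,\Gamma]$, and $\|C(v'-v)\|_1\le\Gamma$ for all vertices $v,v'$.*

*(ii) If $W$ is a set of vertices, and some $\lambda\ge e$ satisfies $r_v(\lambda)\le1/\Gamma$ for all $v\in W$, then $W\subset F(\lambda')$ for some $\lambda'\in[1,\Gamma]^p$.*

*(iii) Any two points of a tame set are joined by a sequence of its points whose steps have maximum norm at most $\Gamma$.*

*Proof.* Vertices and suitable generators of extreme rays of a rational polyhedron have encoding length polynomial in that of its longest inequality, regardless of the number of inequalities [14, Theorem 10.2]. We take $\log_2\Gamma$ to be a sufficiently large fixed polynomial in the input length. This gives (i).

For (ii), minimize $\eta\ge0$ subject to $\lambda\ge e$ and $\lambda^{\mathsf T}C(v'-v)\le\eta$, for all $v\in W$ and all vertices $v'$. An optimal vertex has polynomial length. Hence its weight lies in $[1,\Gamma]^p$, and its value of $\eta$, being at most $1/\Gamma$, is zero.

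For (iii), we use the argument of Cook et al. [2]. Let $\lambda,\lambda'$ be the two points. Consider the pointed cone of vectors $u$ at which each of the forms $u_j$ and $u^{\mathsf T}C(v'-v)$ either vanishes or has the same sign as at $\lambda'-\lambda$. It has integer generators of polynomial length, and $\lambda'-\lambda=\sum_l\alpha_lu^l$ for at most $p$ of them, with $\alpha_l\ge0$. Take $\lfloor\alpha_l\rfloor$ steps $u^l$ for each $l$, and then the integer remainder as one step. All steps are short enough. Every defining form is monotone along this sequence, so the sequence stays in the tame set. □

By (i), $r_x$ is $\Gamma$-Lipschitz in the maximum norm. Put
$$\delta_j=\Gamma^{7j+3},\qquad M=\Gamma\delta_n,\qquad\Lambda=[M,\Gamma M]^p.$$
For each nonempty face $H$ of $F$, define the tame set
$$V_H=\{\lambda\in\Lambda\cap\mathbb Z^p\mid r_v(\lambda)\le\delta_{\dim H}\text{ for all vertices }v\text{ of }H\}.$$

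**Lemma 7.2.** *The sets $V_{H_1},\dots,V_{H_l}$ have a common point if and only if $H_1,\dots,H_l$ lie in a common face $F(\lambda)$ with $\lambda>0$.*

*Proof.* If $\lambda$ is a common point, apply Lemma 7.1(ii) to $\lambda/M$. Conversely, if the faces lie in $F(\lambda)$, scaling and (ii) let us assume $\lambda\in[1,\Gamma]^p$. Round $M\lambda$ down to an integer point of $\Lambda$. At this point the regrets in question are at most $\Gamma\le\delta_0$. □

**Lemma 7.3.** *Let $S\subset\Lambda\cap\mathbb Z^p$ be nonempty, with at most $\Gamma$ elements and diameter at most $3\Gamma$ in the maximum norm. Among the faces $H$ with $S\subset V_H$ there is one, denoted $H(S)$, that contains all the others. Its tight inequalities can be found in polynomial time.*

*Proof.* Call $H$ *good* if $S\subset V_H$. A vertex that is optimal for one weight in $S$ is good, since its regret on $S$ is at most $3\Gamma^2\le\delta_0$. Let $H$ be a good face of maximum dimension $j$. We claim that

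$$
\text{every vertex } v \text{ with } r_v(\lambda)\le\Gamma^4\delta_j \text{ for all }\lambda\in S\text{ lies in } H. \tag{6}
$$

Suppose that $v$ violates this, and let $H'$ be the smallest face containing $H$ and $v$. For each inequality not tight on $H'$, choose either $v$ or a vertex of $H$ at which its slack is positive. Let $x$ be the average of these at most $m$ points. Each such inequality has slack at least $1/(m\Gamma)$ at $x$.

Thus $x+(x-v')/(m\Gamma^2)\in F$ for every vertex $v'$ of $H'$. Since the regret at this point is nonnegative,
$$r_{v'}(\lambda)\le(1+m\Gamma^2)\,r_x(\lambda)\le\Gamma^3\cdot\Gamma^4\delta_j=\delta_{j+1}\qquad(\lambda\in S).$$
So $H'$ is good and has larger dimension than $H$, a contradiction. This proves (6), which implies that $H$ contains every good face.

Next, inequality $i$ fails to be tight on $H$ if and only if

$$
\sum_{\lambda\in S}r_x(\lambda)<\Gamma^3\delta_j\,s_i(x)\quad\text{for some }x\in F. \tag{7}
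$$

Indeed, at a vertex of $H$ with positive slack, the left side is at most $\Gamma\delta_j$ and the right side is at least $\Gamma^2\delta_j$. Conversely, if (7) holds, it holds at a vertex. That vertex has positive slack and lies in $H$ by (6).

Condition (7) is decided by linear programming. We do not know $j$, so we compute a candidate face for each $j=0,\dots,n$. Whether a candidate is nonempty and good is again decided by linear programming, and the good candidate of largest dimension is $H$. □

We now repair the rounding. Consider the grid
$$Q=\Lambda\times\Lambda^{k+2}\times[0,1]^{k+1},$$
whose points we write as $(c,\mu^0,\dots,\mu^{k+1},\theta)$. At an integer point, $\theta$ *selects* the largest index $j$ with $\theta_j=1$, or $j=0$ if there is none. The *weight* of this integer point is $w(c,\mu^j)$, where
$$w_i(c,\mu)=\min\{c_i+\Gamma,\ \max\{c_i-\Gamma,\ \mu_i\}\}.$$
This weight lies in $\Lambda\cap\mathbb Z^p$. The weights of the vertices of any one cell have diameter at most $2\Gamma+1$.

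For $V\subset\Lambda\cap\mathbb Z^p$, let $X(V)$ be the union of the cells of $Q$ all of whose vertices have weights in $V$. Clearly $X(V\cap V')=X(V)\cap X(V')$ and $X(\emptyset)=\emptyset$.

**Lemma 7.4.** *If $V\subset\Lambda$ is tame and nonempty, then $X(V)$ is $k$-connected.*

*Proof.* Let $B=(V+[-\Gamma,\Gamma]^p)\cap\Lambda$. We show that $B$ is $k$-connected, and that $X(V)$ projects onto $B$ with $k$-connected fibers. Theorem 2.2 then gives the result.

Let $B_j$ be the projection of $B$ to the first $j$ coordinates. The fiber of $B_j\to B_{j-1}$ over $c$ is the union of the intervals
$$[\lambda_j-\Gamma,\lambda_j+\Gamma]\cap[M,\Gamma M],$$
taken over those $\lambda\in V$ with $|\lambda_i-c_i|\le\Gamma$ for $i<j$. These $\lambda$ form a tame set, so the union is an interval by Lemma 7.1(iii). Since $B_0$ is a point, Theorem 2.2 shows inductively that $B$ is $k$-connected.

Fix $c\in\Lambda$. Let $U$ be the union of the cells of $\Lambda$ all of whose vertices $\mu$ satisfy $w(c',\mu)\in V$ for every vertex $c'$ of $\langle c\rangle$. We claim that $U\ne\emptyset$ if and only if $c\in B$.

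If $c$ is within distance $\Gamma$ of $\lambda\in V$, then so is every $c'$, and $\lambda\in U$. Conversely, let $\mu\in U$ be an integer point. Choose $c'$ by rounding each nonintegral $c_i$ away from $\mu_i$. Then $c_i$ lies between $c'_i$ and $w_i(c',\mu)$. Hence $c$ is within distance $\Gamma$ of $w(c',\mu)\in V$, which proves the claim.

Let $Q_j=\Lambda^{j+1}\times[0,1]^j$. By the selection rule, the fiber of $X(V)$ over $c$ is $Y_{k+1}$, where $Y_0=U$ and
$$Y_j=(Y_{j-1}\times\Lambda\times\{0\})\ \cup\ (Y_{j-1}\times U\times[0,1])\ \cup\ (Q_{j-1}\times U\times\{1\}).$$
The last two factors carry $\mu^j$ and $\theta_j$. The fiber is empty if $U$ is empty.

Otherwise, $Y_j$ is the double mapping cylinder of the inclusions of $Y_{j-1}\times U$ into $Y_{j-1}\times\Lambda$ and $Q_{j-1}\times U$. As $\Lambda$ and $Q_{j-1}$ are contractible, $Y_j$ is homotopy equivalent to the join $Y_{j-1}*U$. The fiber is thus homotopy equivalent to a join of $k+2$ nonempty complexes, which is $k$-connected [13, Section 4.4]. □

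*Proof of Theorem 3.2(a).* Take the regular map $\Phi:[0,N]^q\to Q$ of Proposition 6.3. For a cell $\gamma$ with center $\tau$, the cell $\langle\Phi(\tau)\rangle$ contains $\Phi(\gamma)$ by (R1), and has dimension at most $q$ by (R2). Let $S(\gamma)$ be the set of weights of its vertices. This set has at most $2^q$ elements and diameter at most $3\Gamma$, and it grows with $\gamma$.

By Lemma 7.3, therefore,
$$G(\gamma)=H(S(\gamma))$$
is a labeling, and $I(\gamma)$ is computable in polynomial time. A Boolean circuit for this computation can be constructed in polynomial time.

Fix $x\in F$. Since $H(S)$ is the largest good face, $x\in G(\gamma)$ holds if and only if $S(\gamma)\subset V_H$ for some face $H$ containing $x$. Hence
$$Q_x=\bigcup_{H\ni x}\Phi^{-1}\bigl(X(V_H)\bigr).$$
Any intersection of members of this cover has the form $\Phi^{-1}(X(V))$, where $V$ is the tame intersection of the corresponding sets $V_H$. It is empty if $V$ is empty, and otherwise it is $k$-connected by Lemmas 7.4 and 6.1.

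By Lemma 7.2, the nerve consists of the families of faces through $x$ that lie in a common $F(\lambda)$ with $\lambda>0$. If $x\notin E$, there are no such faces, and $Q_x$ is empty. If $x\in E$, the smallest face containing $x$ can be added to every such family. The nerve is then a cone, and $Q_x$ is $k$-connected by Theorem 2.3.

Proposition 5.2 now gives a $k$-faithful lift with $q+1=2k+4$ criteria, which is a network flow problem if (1) is. □

## 8 Future work

We have shown that $2k+4$ is the exact number of criteria needed for $k$-faithful lifts of all bounded rational problems (1). Since this number grows with $k$, no fixed number of criteria gives lifts whose projection is always one-to-one.

Three questions remain. First, our lifts contain circuits that solve linear programs, so their size is a large polynomial. Can four criteria and connected fibers be achieved with $O(m+p)$ inequalities? Second, estimate (4) is used together with the boundedness of $F$, and we do not know the thresholds for unbounded feasible sets. Third, the lower bound concerns the worst case. It would be useful to recognize the individual problems for which two or three criteria already give connected fibers.
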